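\documentclass[runningheads]{llncs}
\usepackage{times,amsmath,amssymb}
\newcommand{\DL}{DL}
\newcommand{\pl}{\partial_{||}}
\newcommand{\non}{{\sim}}
\newcommand{\Con}{\mathit{Con}}
\newcommand{\Done}{\mathit{Done}}
\newcommand{\core}{\mathit{core}}
\newcommand{\off}{\mathit{off}}
\newcommand{\cnt}{\mathit{cnt}}
\newcommand{\ARROW}{\hookrightarrow}

\begin{document}
\title{Can Every Well-behaved Defeasible Logic\\ be Disciplined?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Can Every Well-behaved Defeasible Logic be Disciplined?}
\institute{}
\maketitle

\begin{abstract}
Maher proposed the well-behaved logics as the true defeasible logics, and left
open whether his syntactic condition of $P$-discipline excludes any interesting
stable logic. We give a well-behaved logic, which prefers shorter arguments, whose
consequences are those of no $P$-disciplined logic. We also show that each further
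level of closures makes the well-disciplined logics more expressive, whereas
well-behaved logics never need closures. The results concern propositional logics
whose pre-defined sets are stratified closures, and whose conditions treat a proof
as a set and have no built-in order on literals or rules. The lower bounds allow
auxiliary tags, counting and arbitrary arithmetic.
\end{abstract}

\section{Introduction}

Defeasible logics draw conclusions from rules that admit exceptions. They differ
from one another mainly in the inference rules by which they settle conflicts
\cite{flexf,sdl}. Maher \cite{Maher} asked which inference rules should be
admitted, and identified two classes of logics. The \emph{well-behaved} logics
rest on a semantic property, stability: an inference that is available after one
proof is available after any larger proof. The \emph{well-disciplined} logics rest
on a syntactic property, $P$-discipline: an inference may depend on the presence
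of a conclusion in the current proof $P$, but not on its absence. Absence can be
tested only in closures that were completed beforehand.

Maher proved that well-disciplined logics are well-behaved, and that well-behaved
logics are coherent. He left open whether there is an interesting stable logic
outside $P$-discipline, noting that the answer might simplify the class or reveal
logics of a new kind. It is not enough to exhibit a stable rule containing a
negative test, because a disciplined logic with other auxiliary tags might have
the same consequences.

In this paper we show that the two classes have different expressive power. We
consider propositional logics whose pre-defined sets are stratified closures.
Their conditions treat a proof as a set, and may count and use arithmetic, but
have no built-in order on literals or rules. In this setting we prove three
results.
\begin{itemize}
\item The well-behaved logics express exactly the coherent results of applying
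inference rules, stable or not, in synchronous rounds, provided that the rules do
not count conclusions. Closures add nothing to them (Theorem~\ref{thm:rounds}).
\item One such logic, $\DL(\sigma)$, resolves conflicts in favour of the shorter
argument. It is consistent and runs in polynomial time. No $P$-disciplined logic
has the same consequences, even on acyclic theories whose rules have a single
antecedent (Theorem~\ref{thm:race} and Corollary~\ref{cor:sigma}).
\item For every $k\geq1$, there is a well-disciplined logic with $k$ levels of
closures that no $P$-disciplined logic with fewer levels can express
(Theorem~\ref{thm:depth}). For $k=2$ it is the scalable logic $\DL(\pl)$ of
\cite{sdl}.
\end{itemize}
Both lower bounds hold for all monotonic inference rules. Thus no relaxation of
$P$-discipline that still ensures monotonicity can cover the well-behaved logics.

The closest earlier work is in finite model theory, where a tag corresponds to a
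unary relation defined by induction. A monotone formula need not be equivalent to
a positive one \cite{AG}. Nevertheless, when relations of higher arity are
available, positive, monotone and inflationary inductions are equally expressive
\cite{GS}, and successive inductions can be merged \cite{Immerman}. For unary
relations, Dawar, Gr\"adel and Kreutzer \cite{DGK} showed that inflationary
inductions define non-regular languages, which separates them from monotone
first-order inductions. That argument does not apply to Maher's conditions, since
counting already defines non-regular languages. Without counting, the case $k=1$
of our hierarchy is essentially a consequence of a theorem of Ajtai and Fagin
\cite{AF}. The strata of Datalog also form a strict hierarchy \cite{Kolaitis}, but
Datalog lacks the universal quantifiers that our conditions may use freely.

Section~\ref{sect:dl} fixes the setting. Section~\ref{sect:wb} characterises the
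well-behaved logics and defines $\DL(\sigma)$. Section~\ref{sect:limits} proves
the two lower bounds, and Section~\ref{sect:conc} lists some remaining questions.

\section{Defeasible Logics}\label{sect:dl}

We follow \cite{Maher}. That paper leaves the terms of its language partly
unspecified, and a lower bound requires us to fix them.

\subsection{Theories and Inference Rules}

A \emph{theory} $D=(F,R,>)$ has a finite set $F$ of facts, a finite set $R$ of
labelled rules, and an acyclic superiority relation on $R$. A rule $r$ has a set
$A(r)$ of body literals and a head literal, and is strict ($\rightarrow$),
defeasible ($\Rightarrow$) or a defeater. We write $R[q]$, $R_s[q]$ and
$R_{sd}[q]$ for the rules, the strict rules and the non-defeaters with head $q$,
and $\non q$ for the complement of $q$. The literals of $D$ are its propositions
and their negations.

A \emph{conclusion} is $\tau q$, where $q$ is a literal of $D$ and $\tau$ is a
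\emph{signed tag} $+d$ or $-d$. A \emph{logic} has finitely many inference rules,
at most one for each signed tag. The rule for $\tau$ allows $\tau q$ to be
appended to a proof $P$ when a condition $C_\tau(q,P)$ holds. Proofs are built in
this way from the empty sequence. The conclusions that occur in proofs are the
\emph{consequences}, and form the set $\Con(D)$. The set of conclusions in a
single proof is a \emph{proof set}. A logic \emph{expresses} the tag $+d$ of
another logic if the two have the same $+d$ consequences on every theory.

Every logic contains the usual rules for $\pm\Delta$. The condition for
$+\Delta q$ is that $q\in F$ or some $r\in R_s[q]$ has $+\Delta a\in P$ for all
$a\in A(r)$. The condition for $-\Delta q$ is its strong negation, as defined
below.

We regard $D$ as a structure whose elements are its literals and rules. Unary
relations identify the propositions, the negated propositions, the facts and the
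three kinds of rule. Binary relations give complements, bodies, heads and $>$.
A \emph{condition} is a formula in negation normal form, built from
\begin{itemize}
\item these relations, and equality;
\item \emph{tests} $\tau a\in P$ and $\tau a\in P_J$, where the \emph{closure}
$P_J$ is the set of consequences with a signed tag in $J$;
\item counting terms $|\{\bar x\mid\varphi\}|$, where $\bar x$ is a tuple of
element variables and $\varphi$ is again a formula of this language, together with
arbitrary functions and predicates on $\mathbb{N}$;
\item connectives, and quantifiers over elements and over $\mathbb{N}$.
\end{itemize}
Thus $R[q]\subseteq R_s[q]$ and $|R[q]|>|R[\non q]|$ can be expressed. Conditions
depend only on the set of conclusions in $P$, so we can evaluate them on any set
of conclusions. They are invariant under renaming of propositions and
labels\footnote{Some restrictions of this kind are unavoidable. An arbitrary
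pre-defined set could simply contain the desired consequences. Given a linear
order, unrestricted arithmetic could encode $D$ as a number and compute them.}.
A condition is \emph{plain} if no test occurs inside a counting term, and
\emph{first-order} if it does not use numbers.

As in \cite{Maher}, closures are stratified. Each tag has a \emph{level} in
$\{0,\ldots,k\}$, shared by its two signs. A rule of level $\ell$ mentions only
tags of level at most $\ell$, and only closures of tags of level below $\ell$.
The least possible $k$ is the \emph{depth} of the logic. Deleting all conclusions
above some level from a proof leaves a proof, so closures are well-defined by
induction on levels. We write $\Con^\ell(D)$, $\Con^{<\ell}(D)$ and
$\Con^{\leq\ell}(D)$ for the consequences at the indicated levels, and $P_d$ for
$P_{\{+d,-d\}}$.

Let $C'_\tau$ be obtained from $C_\tau$ by replacing each test $c\in P_J$ by
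$c\in P$ if the signed tag of $c$ is in $J$, and by \emph{false} otherwise. The
following is immediate.
\begin{itemize}
\item[$(*)$] If the members of $U$ below level $\ell$ are exactly
$\Con^{<\ell}(D)$, then $C_\tau$ and $C'_\tau$ agree on $U$ for every $\tau$ of
level at most $\ell$.
\end{itemize}

\subsection{Stability, Discipline and Strong Negation}

A logic is \emph{stable} if $C_\tau(q,P)$ implies $C_\tau(q,Q)$ whenever the proof
$P$ is a subsequence of the proof $Q$. In a stable logic the concatenation of two
proofs is a proof \cite{Maher}, so proof sets are closed under union. It follows
that a logic is stable iff
\[
U\subseteq V \ \mbox{ and }\ C_\tau(q,U) \quad\mbox{imply}\quad C_\tau(q,V)
\]
for all \emph{proof sets} $U$ and $V$. A logic is \emph{monotonic} if this holds
for \emph{all} sets of conclusions, with the theory and its closures held fixed.
It is \emph{$P$-disciplined} if $P$ occurs only in un-negated tests outside
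counting terms. Every $P$-disciplined logic is monotonic, and every monotonic
logic is stable. Monotonicity also admits conditions such as ``at least half of
the rules for $q$ have their bodies proved in $P$''.

Maher's revised strong negation $sneg$ acts on plain conditions. It interchanges
$\wedge$ with $\vee$ and $\exists$ with $\forall$, and complements the atomic
formulas that are not tests. On tests,
\[
sneg(\pm d\,q\in X)=(\mp d\,q\in X),\qquad sneg(c\notin X)=(c\in X).
\]
No test in $sneg(C)$ is negated, so $sneg(C)$ is always monotonic. The
\emph{Principle of Strong Negation} requires that, for each tag $d$, $C_{+d}$ is
plain and $C_{-d}$ is $sneg(C_{+d})$. A set is \emph{coherent} if it contains no
pair $+dq,-dq$. A closure $P_J$ is \emph{even-handed} if $J$ contains both signs
of each of its tags.

A logic is \emph{well-behaved} if it is stable, satisfies the Principle, and uses
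only coherent even-handed closures. It is \emph{well-disciplined} if it is
$P$-disciplined, satisfies the Principle, and uses only even-handed closures. We
use two results of \cite{Maher}: every well-disciplined logic is well-behaved, and
in a well-behaved logic every set $\Con(D)$ is coherent.

\section{What can a well-behaved logic do?}\label{sect:wb}

Stability constrains a condition only on the sets that proofs can reach. A logic
can exploit this by controlling the order in which its own conclusions are drawn.

\subsection{Reasoning in Rounds}

A \emph{program} $K$ is any finite set of inference rules with plain conditions
and no closures. It need not be stable or satisfy the Principle. Let $K(X)$ be the
set of conclusions whose conditions hold on $X$. We run $K$ on $D$ by putting
$X_0=\emptyset$ and $X_{t+1}=X_t\cup K(X_t)$, and write $K^\infty(D)$ for the
limit. This is a simultaneous inflationary induction on unary relations.

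\begin{theorem}\label{thm:rounds}
Let $T$ be a finite set of tags other than $\Delta$, and let $f$ assign to each
theory a set of conclusions with tags in $T$. The following are equivalent.
\begin{enumerate}
\item For some well-behaved logic, $f(D)$ is always the restriction of $\Con(D)$
to $T$.
\item The same holds for some well-behaved logic without closures.
\item Every $f(D)$ is coherent and, for some program $K$, $f(D)$ is always the
restriction of $K^\infty(D)$ to $T$.
\end{enumerate}
The equivalence also holds if all conditions are required to be first-order.
\end{theorem}
\begin{proof}
Clearly 2 implies 1.

To see that 1 implies 3, let $\Done_\ell$ be the sentence stating that
$C'_\tau(q,P)$ implies $\tau q\in P$, for every literal $q$ and every $\tau$ of
level below $\ell$. We claim that a proof set $U$ satisfying $\Done_\ell$ contains
$\Con^{<\ell}(D)$. This is trivial for $\ell=0$. If $U$ satisfies
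$\Done_{\ell+1}$ then, by the induction hypothesis and $(*)$, $U$ is closed under
the rules of level at most $\ell$. Consider a proof using only those rules. Its
first conclusion outside $U$, if there were one, could by stability be inferred
from $U$. So there is none, and the claim follows.

In $K$, give each $\tau$ of level $\ell$ the condition
$\Done_\ell\wedge C'_\tau$. If $X_t$ is a proof set then, by the claim and $(*)$,
the logic can infer every member of $K(X_t)$ from $X_t$. Hence $X_{t+1}$ is a
proof set. Thus $K^\infty(D)$ is a proof set. It satisfies every $\Done_\ell$, by
induction on $\ell$, because it is closed under $K$. Therefore it equals
$\Con(D)$, which is coherent.

To see that 3 implies 2, assume that $K$ has rules for both signs of each
$d\in T$, adding rules with condition \emph{false} if necessary. For each signed
tag $\tau$ of $K$ take three new tags $\alpha_\tau,\beta_\tau,\gamma_\tau$. Given
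$P$, let $U_\alpha=\{\tau q\mid +\alpha_\tau q\in P\}$, and define $U_\beta$ and
$U_\gamma$ likewise. Writing $c$ for $\tau q$, we use the following conditions.
\[
\begin{array}{ll}
+\alpha_\tau\,q: & c\in U_\alpha\ \vee\ (U_\beta=U_\gamma\ \wedge\ c\in K(U_\gamma))\\
+\beta_\tau\,q:  & c\in U_\beta\ \vee\ (K(U_\gamma)\subseteq U_\alpha\ \wedge\ c\in U_\alpha)\\
+\gamma_\tau\,q: & c\in U_\gamma\ \vee\ (U_\alpha=U_\beta\ \wedge\ c\in U_\beta)\\
+d\,q: & (+\gamma_{+d}\,q\in P\ \vee\ +d\,q\in P)\ \wedge\ +\gamma_{-d}\,q\notin P
\qquad (d\in T)
\end{array}
\]
These can be written as plain conditions: membership of $K(U_\gamma)$ is expressed
by renaming the tags in a condition of $K$, and the set comparisons by quantifying
over literals. The logic consists of these rules, their strong negations, and
$\pm\Delta$. It satisfies the Principle and has no closures. The rule $+\Delta$
and all negative rules are monotonic, so it remains to examine the four displayed
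rules.

For each $t$ with $X_{t+1}\neq X_t$, form three \emph{blocks}, consisting of the
$+\alpha$, the $+\beta$ and the $+\gamma$ copies of $X_{t+1}\setminus X_t$. Order
the blocks by $t$, and then as just listed. Suppose that the positive auxiliary
conclusions of a proof consist of an initial segment of the blocks and a proper
subset of the next block. Then there are $t$ and $Y$, with
$X_t\subseteq Y\subsetneq X_{t+1}$, for which $(U_\alpha,U_\beta,U_\gamma)$ has
one of three forms.
\begin{itemize}
\item $(Y,X_t,X_t)$. The $\beta$ rules give nothing new because
$K(U_\gamma)\not\subseteq U_\alpha$, and the $\gamma$ rules because
$U_\beta=U_\gamma$.
\item $(X_{t+1},Y,X_t)$. The $\alpha$ rules give nothing new because
$K(U_\gamma)\subseteq U_\alpha$, and the $\gamma$ rules because
$U_\alpha\neq U_\beta$.
\item $(X_{t+1},X_{t+1},Y)$. The $\alpha$ rules give nothing new because
$U_\beta\neq U_\gamma$, and the $\beta$ rules because $U_\alpha=U_\beta$.
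\end{itemize}
In each case the new conclusions offered by the remaining family of rules are
exactly the missing members of the next block. Once all blocks are complete, the
three sets equal $K^\infty(D)$ and these rules give nothing new. They always allow
a conclusion to be repeated. By induction on proofs, therefore, a positive
auxiliary conclusion can be appended to a proof iff it lies in a block all of
whose predecessors are contained in the proof. This persists in larger proof sets,
so these rules are stable.

Finally, let $d\in T$. The first occurrence of $+dq$ in a proof needs
$+\gamma_{+d}\,q$. Since $U_\gamma\subseteq K^\infty(D)$ and $f(D)$ is coherent,
no proof contains both $+\gamma_{+d}\,q$ and $+\gamma_{-d}\,q$. Hence, on proofs,
the condition for $+dq$ is equivalent to $+\gamma_{+d}\,q\in P$, and is stable.
Its strong negation is
\[
(-\gamma_{+d}\,q\in P\ \wedge\ -d\,q\in P)\ \vee\ +\gamma_{-d}\,q\in P ,
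\]
which first allows $-dq$ exactly when $+\gamma_{-d}\,q$ is present. Thus the logic
is well-behaved, and its consequences with tags in $T$ are $f(D)$. Neither
construction introduces numbers. \qed
\end{proof}

The three phases resemble the schemes by which asynchronous cellular automata
simulate synchronous ones (see \cite{Gacs}). Those schemes overwrite the state of
a cell, whereas a conclusion can never be withdrawn from a proof.

\subsection{The Logic $\DL(\sigma)$}

An old proposal for inheritance networks is that the shorter of two conflicting
paths should prevail \cite{Fahlman}. It has well-known shortcomings as an account
of specificity \cite{Touretzky}, but it is a simple and efficient policy. We
extend it to all defeasible theories, using team defeat to break ties.

Let $S_0=\{q\mid +\Delta q\in\Con(D)\}$. Call a rule $r$ \emph{ready} at stage $t$
if $A(r)\subseteq S_t$. We obtain $S_{t+1}$ by adding to $S_t$ every $q$ such that
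\begin{enumerate}
\item $\non q\notin S_t$;
\item some rule in $R_{sd}[q]$ is ready; and
\item for each ready $s\in R[\non q]$ there is a ready $r\in R_{sd}[q]$ with $r>s$.
\end{enumerate}
Let $S=\bigcup_t S_t$. We wish to conclude $+\sigma q$ for $q\in S$, and
$-\sigma q$ for all other literals.

\begin{example}
Take the fact $\mathit{penguin}$ and the rules
$\mathit{penguin}\Rightarrow\mathit{bird}$,
$\mathit{bird}\Rightarrow\mathit{fly}$ and
$\mathit{penguin}\Rightarrow\neg\mathit{fly}$, with no priorities. Then
$\mathit{bird}$ and $\neg\mathit{fly}$ enter $S_1$, after which $\mathit{fly}$ is
blocked. We conclude $+\sigma\neg\mathit{fly}$ and $-\sigma\mathit{fly}$.
\end{example}

\begin{proposition}\label{prop:sigma}
There is a well-behaved logic $\DL(\sigma)$, with first-order conditions and no
closures, that has exactly these $\sigma$ consequences. They are computable in
polynomial time. The logic is consistent: $+\sigma q$ and $+\sigma\non q$ are both
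consequences only if $+\Delta q$ and $+\Delta\non q$ are.
\end{proposition}
\begin{proof}
Consider a program with the rule $+\Delta$ and two others. The rule for
$+\sigma q$ requires that $P$ is closed under $+\Delta$. It then applies if
$+\Delta q\in P$, or if every literal tagged $+\Delta$ is already tagged $+\sigma$
and clauses 1--3 hold for the set of literals tagged $+\sigma$. The rule for
$-\sigma q$ applies if $P$ is closed under the two positive rules and
$+\sigma q\notin P$. These conditions are first-order. The program computes the
$+\Delta$ consequences, then $S_0,S_1,\ldots$, and finally the complement of $S$.
Theorem~\ref{thm:rounds} gives the logic. The number of stages is at most linear,
and each takes polynomial time.

Suppose $q$ and $\non q$ are in $S$, but not both in $S_0$. By clause 1 they enter
together, in some $S_{t+1}$. By clauses 2 and 3, the rules for $q$ or $\non q$
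that are ready at stage $t$ form a non-empty finite set in which each rule is
inferior to another. This contradicts the acyclicity of $>$. \qed
\end{proof}

\section{The Limits of Discipline}\label{sect:limits}

Both lower bounds reconnect a theory at places that carry the same conclusions.
This device is familiar from work on monadic NP \cite{FSV}. The difficulty here is
that reconnection can shrink a closure, and a rule at a higher level can notice
the change by counting.

\subsection{Reconnecting a Theory}

For a set $Z$ of conclusions, let $(D,Z)$ be the structure $D$ with a unary
relation $\{q\mid\tau q\in Z\}$ for each signed tag $\tau$. Two elements are
adjacent if a binary relation holds between them. The \emph{$\rho$-neighbourhood}
of a tuple is the substructure induced by the elements within distance $\rho$ of
it, with the tuple distinguished. Two structures on the same elements are
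\emph{$\rho$-alike} if each element has isomorphic $\rho$-neighbourhoods in the
two.

The next lemma is the known Hanf locality of counting logics \cite{Libkin,KS}. We
give the standard argument, to make clear that it covers our language.

\begin{lemma}\label{lem:local}
For each condition $C$ without closures there is $\rho$ such that, if $(D,Z)$ and
$(D',Z)$ are $\rho$-alike, then $C(q,Z)$ holds for the same $q$ in $D$ and $D'$.
\end{lemma}
\begin{proof}
Write counting terms as iterated sums over single elements, and call a sum or a
quantifier over elements a binder. Let $\rho_0=0$ and $\rho_{k+1}=3\rho_k+1$. We
show by structural induction that, if an expression nests at most $k$ binders, the
structures are $\rho_k$-alike, and $\bar a$ in the first and $\bar b$ in the
second have isomorphic $\rho_k$-neighbourhoods, then the expression has the same
value at $\bar a$ and $\bar b$, for all values of its number variables.

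Only binders need attention. Let $\rho=\rho_{k-1}$. The isomorphism of the
$(3\rho+1)$-neighbourhoods restricts to a bijection $g$ from the elements within
distance $2\rho+1$ of $\bar a$ to those within that distance of $\bar b$. It
preserves the isomorphism type of each element's $\rho$-neighbourhood. Each type
occurs equally often in the two structures, so $g$ extends to a type-preserving
bijection of all elements. Now $\bar ae$ and $\bar b\,g(e)$ have isomorphic
$\rho$-neighbourhoods for every $e$. For $e$ within distance $2\rho+1$, use the
original isomorphism. Otherwise each neighbourhood consists of two disjoint,
non-adjacent parts, which can be mapped separately. By the induction hypothesis,
$g$ matches the values over which the binder ranges. \qed
\end{proof}

\begin{lemma}\label{lem:descent}
For each monotonic logic there is $\rho$ with the following property. Let $D$ and
$D'$ have the same elements, and let $Z=\Con^{\leq\ell}(D)$. If
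$\Con^{<\ell}(D')=\Con^{<\ell}(D)$, and $(D,Z)$ and $(D',Z)$ are $\rho$-alike,
then $\Con^\ell(D')\subseteq\Con^\ell(D)$.
\end{lemma}
\begin{proof}
Take $\rho$ large enough for all the conditions $C'_\tau$ in
Lemma~\ref{lem:local}. In $D$, the set $Z$ is a proof set containing all
consequences of level $\ell$, so it is closed under the rules of that level. By
$(*)$, in both theories, those rules can be evaluated on $Z$ using $C'_\tau$.
Hence $Z$ is also closed under them in $D'$. Now take a proof from $D'$ that uses
only levels up to $\ell$. Its conclusions below level $\ell$ are in $Z$ by
assumption. Those of level $\ell$ are in $Z$ by induction along the proof, using
monotonicity. \qed
\end{proof}

Stability would not justify the last step, because $Z$ need not be a proof set of
$D'$.

\subsection{Shorter Arguments}

The \emph{race} $G(i,j)$, with \emph{goal} $p$, has facts $a_i$ and $b_j$ and two
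chains of rules
\[
a_i\Rightarrow a_{i-1}\Rightarrow\cdots\Rightarrow a_1\Rightarrow p,
\qquad
b_j\Rightarrow b_{j-1}\Rightarrow\cdots\Rightarrow b_1\Rightarrow\neg p .
\]
A \emph{race theory} is a union of races over disjoint sets of propositions. In a
race theory, $\DL(\sigma)$ proves the goal of $G(i,j)$ iff $i<j$. A monotonic
logic can decide a single race, by tagging the two chains and comparing the sizes
of the resulting closures. It cannot decide many races at once.

\begin{theorem}\label{thm:race}
Consider a monotonic logic and an infinite set $H$ of positive integers. There are
$i<j$ in $H$, and a race theory containing copies of $G(i,j)$ and $G(j,i)$, in
which the goals of these two races receive exactly the same signed tags.
\end{theorem}

We use Ramsey's theorem and Gallai's theorem (see \cite{GRS}). The latter states
that, for each finite $V\subseteq\mathbb{N}^n$ and each colouring of
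$\mathbb{N}^n$ with finitely many colours, there are $N\in\mathbb{N}^n$ and an
integer $t\geq1$ such that $N+tV$ is monochromatic.

\begin{proof}
Take $\rho$ from Lemma~\ref{lem:descent}, and discard the members of $H$ that do
not exceed $\rho$. The \emph{left half} of a race consists of $p$, the literals
$a_u,\neg a_u$, and the rules of the first chain. The remaining elements form the
\emph{right half}. The only adjacency between the halves is that of $p$ and
$\neg p$. The \emph{core} consists of $p$, $a_1,\ldots,a_\rho$,
$b_1,\ldots,b_\rho$ and their negations. The number $\kappa$ of possible sets of
conclusions on the core does not depend on the lengths. By Ramsey's theorem,
choose a finite $H_0\subseteq H$ such that every colouring of its two-element
subsets with $\kappa^2$ colours has a homogeneous set of size four.

For $N\in\mathbb{N}^{H_0\times H_0}$, let $D_N$ have $N_{ij}$ copies of $G(i,j)$.
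By symmetry, all copies of a race carry the same consequences. Colour $N$ by the
list of these sets of consequences, one for each kind of race present. There are
finitely many colours. Gallai's theorem, with $V=\{1,2,3\}^{H_0\times H_0}$, gives
$M$ and $t\geq1$ such that the vectors
\[
M+tv,\qquad v\in\{-1,0,1\}^{H_0\times H_0},
\]
have positive entries and all have the same colour. Let $\chi(i,j)$ be the
consequences on a copy of $G(i,j)$ in any of the corresponding theories.

For $i\neq i'$ and $j\neq j'$ in $H_0$, say that the rectangle
$\{i,i'\}\times\{j,j'\}$ \emph{splits} at a level if, among its four races, the
conclusions of that level given by $\chi$ to a left half depend only on the left
length, and those given to a right half depend only on the right length. We claim
the following.
\begin{itemize}
\item[$(\dagger)$] Suppose the rectangle splits at all levels below $\ell$, and
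$\chi(i,j)$ and $\chi(i',j')$ agree on the core at all levels up to $\ell$. Then
the level $\ell$ conclusions on each half of $G(i,j')$ and $G(i',j)$ are among
those on the half with the same side and length in $G(i,j)$ or $G(i',j')$.
\end{itemize}
To see this, pair $t$ copies of $G(i,j)$ in $D=D_M$ with $t$ copies of
$G(i',j')$, and exchange the right halves within each pair. Only the complement
relation changes. Up to renaming, the result $D'$ is one of the theories
$D_{M+tv}$, so its consequences are also given by $\chi$. Splitting therefore
gives $\Con^{<\ell}(D')=\Con^{<\ell}(D)$. The $\rho$-neighbourhood of an element
contains no literal of the opposite half outside the core, and the core contains
no fact. Since the cores agree, $(D,Z)$ and $(D',Z)$ are $\rho$-alike for
$Z=\Con^{\leq\ell}(D)$. Lemma~\ref{lem:descent} now gives $(\dagger)$.

Colour each pair $i<j$ in $H_0$ by the restrictions of $\chi(i,j)$ and $\chi(j,i)$
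to the core, and let $h_1<h_2<h_3<h_4$ be homogeneous. Among these lengths, every
race with the shorter left chain has the same conclusions $\core_<$ on its core,
and every race with the longer left chain has the same conclusions $\core_>$. We
show by induction on $\ell$ that $\core_<$ and $\core_>$ agree at level $\ell$,
and that both
\[
\{h_1,h_3\}\times\{h_2,h_4\}\quad\mbox{and}\quad\{h_2,h_4\}\times\{h_1,h_3\}
\]
split at level $\ell$.

Assume this below $\ell$. Apply $(\dagger)$ to $G(h_1,h_2)$ and $G(h_3,h_4)$,
which both have $\core_<$. Since $G(h_3,h_2)$ has $\core_>$, we obtain
$\core_>\subseteq\core_<$ at level $\ell$. Applying $(\dagger)$ to $G(h_2,h_1)$
and $G(h_4,h_3)$, and considering $G(h_2,h_3)$, gives the reverse inclusion. Thus
the four races of either rectangle agree on the core up to level $\ell$. We may
therefore apply $(\dagger)$ to both diagonals of each rectangle. This gives
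inclusions in both directions for every half, so the rectangles split at level
$\ell$.

Hence $\core_<=\core_>$. The theorem holds with $i=h_1$, $j=h_2$ and the theory
$D_M$. \qed
\end{proof}

Since $H$ may be as sparse as we like, a monotonic logic cannot reliably prefer
even an argument that is vastly shorter than its opponent. With
Proposition~\ref{prop:sigma}, we obtain an answer to Maher's question.

\begin{corollary}\label{cor:sigma}
$\DL(\sigma)$ is well-behaved, but no monotonic logic expresses $+\sigma$, even on
race theories. In particular, no $P$-disciplined logic does so.
\end{corollary}

\subsection{The Depth of Closures}

The logic $\DL(\pl)$ computes $\Delta$, then $\lambda$, and then $\pl$. This
sequence can be continued in the manner of the alternating fixpoint
\cite{VanGelder}. Let $\pi_0=\Delta$. For $i\geq1$, we allow $+\pi_i\,q$ to be
appended to $P$ if $+\Delta q\in P_\Delta$, or if all of the following hold:
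\begin{itemize}
\item[(a)] some $r\in R_{sd}[q]$ has $+\pi_i\,a\in P$ for all $a\in A(r)$;
\item[(b)] $+\Delta\non q\notin P_\Delta$;
\item[(c)] if $i\geq2$ then, for each $s\in R[\non q]$, either
$+\pi_{i-1}\,a\notin P_{\pi_{i-1}}$ for some $a\in A(s)$, or some $r$ as in (a)
satisfies $r>s$.
\end{itemize}
$\DL(\pi_k)$ consists of the rules for $+\pi_0,\ldots,+\pi_k$ and their strong
negations. It is well-disciplined, with $\pi_i$ at level $i$, and its conditions
are first-order. The tags $\pi_1$ and $\pi_2$ are $\lambda$ and $\pl$.

\begin{theorem}\label{thm:depth}
For each $k\geq1$, no monotonic logic of depth less than $k$ expresses $+\pi_k$.
\end{theorem}

Under repeated reconnection, the consequences of a monotonic logic with $k$ levels
can change only $O(n^k)$ times on theories with $O(n)$ literals. We build a theory
that behaves like a counter with $k+1$ digits, and force $\Omega(n^{k+1})$
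changes. Counting changes in this way is akin to the mind-change technique for
bounded queries \cite{Beigel}.

\begin{proof}
Suppose that a monotonic logic $L$, with levels $0,\ldots,k-1$, expresses
$+\pi_k$. Take $\rho$ from Lemma~\ref{lem:descent} and put $w=\rho+1$. Let
$\kappa$ be the number of sets of conclusions of $L$ on $4w$ given literals, and
let $m=2\kappa(\kappa+1)$. These constants are independent of $n$, which will be a
large multiple of $m$. Divide the set $\{1,\ldots,n\}$ of \emph{ports} into groups
$V_0,\ldots,V_{m-1}$ of equal size.

\smallskip\noindent\emph{The theories.}
For a tuple $f=(f_0,\ldots,f_k)$ of permutations of the ports, the theory $D_f$
has \emph{layers} $0,\ldots,k$ and no priorities. For each layer $\ell$ and port
$u$, with $v=f_\ell(u)$, it has the chain of rules
\[
x^\ell_u\ARROW y^\ell_{u,1}\ARROW\cdots\ARROW y^\ell_{u,w}\ARROW
z^\ell_{v,w}\ARROW\cdots\ARROW z^\ell_{v,1}\ARROW x^\ell_v .
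\]
These rules are strict if $\ell=0$, and defeasible otherwise. The label of the
middle rule depends only on $\ell$ and $v$. The rules of the chain, with its $2w$
inner propositions and their negations, form the \emph{link} leaving $u$. The
facts are $x^0_u$ for $u\in V_0$.

For $1\leq\ell\leq k$, each port $u$, and $0\leq j<\kappa m$, there are also the
rules
\[
\begin{array}{rcl@{\qquad}rcl}
&\Rightarrow&\off^\ell_u &
x^{\ell-1}_u&\ARROW&\neg\off^\ell_u\\
\cnt^\ell_{u-1,j},\ x^{\ell-1}_u&\Rightarrow&\cnt^\ell_{u,j+1} &
\cnt^\ell_{u-1,j},\ \off^\ell_u&\Rightarrow&\cnt^\ell_{u,j}\\
&\Rightarrow&\cnt^\ell_{0,0} &
\cnt^\ell_{n,j}&\Rightarrow&x^\ell_u\quad\mbox{if }u\in V_{\lfloor j/\kappa\rfloor}
\end{array}
\]
Here $j+1$ is taken modulo $\kappa m$, and the rule for $\neg\off^\ell_u$ is
strict if $\ell=1$ and defeasible otherwise. All the theories $D_f$ have the same
$O(n)$ elements.

The \emph{sources} of layer 0 are the ports in $V_0$. Given the sources of layer
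$\ell$, let $U_\ell$ be the union of the cycles of $f_\ell$ that contain a source.
The sources of layer $\ell+1$ are then $V_{\lfloor j/\kappa\rfloor}$, where
$j=|U_\ell|\bmod\kappa m$. For $\ell\leq i\leq k$ we have
\begin{equation}\label{eq:ports}
+\pi_i\,x^\ell_u\mbox{ is a consequence of }D_f\quad\mbox{iff}\quad u\in U_\ell .
\end{equation}
We prove this by induction on $\ell$. The $\off$ propositions are the only ones
with an opposing rule, so the other propositions are derived by forward chaining.
This settles $\ell=0$. For $\ell\geq1$, $+\pi_i\,\off^\ell_u$ is a consequence iff
$u\notin U_{\ell-1}$. Indeed, by the induction hypothesis, this is what (b)
requires when $\ell=1$, and what (c) requires when $i\geq2$. At least one of these
cases applies, and otherwise the respective clause is trivially satisfied. Hence
$\cnt^\ell_{n,j}$ is derived just for $j=|U_{\ell-1}|\bmod\kappa m$. It yields the
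sources of layer $\ell$, from which the links yield $U_\ell$.

\smallskip\noindent\emph{Moves.}
The \emph{colour} of a link is the set of consequences of $D_f$ in $L$ on its
literals, identified by their positions in the link. There are at most $\kappa$
colours. A \emph{move} chooses distinct ports $u,u'$ whose links in some layer
$\ell$ have the same colour, and exchanges $f_\ell(u)$ with $f_\ell(u')$. Colours
are recomputed after every move.

A move from $f$ to $f'$ exchanges the bodies of two middle rules. An element
farther than $\rho$ from these rules and their bodies keeps its
$\rho$-neighbourhood. For any other element, since $w>\rho$, the
$\rho$-neighbourhood lies within a link both before and after the move. That link
has the same pattern of old consequences, and the element has the same position
in it. Thus $(D_f,Z)$ and $(D_{f'},Z)$ are $\rho$-alike when $Z$ is $\Con(D_f)$,
computed in $L$, or its restriction to an initial segment of the levels.

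If a move changes the consequences in $L$ then, by Lemma~\ref{lem:descent}, they
strictly shrink at the lowest level that changes. So the vector
\[
(|\Con^0(D_f)|,\ldots,|\Con^{k-1}(D_f)|)
\]
decreases lexicographically. Its entries are $O(n)$. Hence any sequence of moves
changes the consequences only $O(n^k)$ times.

\smallskip\noindent\emph{Merges and cuts.}
Two kinds of move are available whatever the colours may be. First, if $f_\ell$
has more than $\kappa$ cycles, then two links on different cycles have the same
colour, and the corresponding move \emph{merges} those cycles. By repeated merges
we obtain a cycle with at least $n/\kappa$ ports.

Second, suppose that a cycle of $f_\ell$ contains a source and has at least
$n/(2\kappa)$ ports. It has at most $n/m$ sources, so the average number of steps
from one source to the next is at least $m/(2\kappa)=\kappa+1$. Hence some source
$u_0$ is followed by $\kappa$ ports $u_1,\ldots,u_\kappa$ that are not sources.
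Two of these $\kappa+1$ ports, say $u_i$ and $u_j$ with $i<j$, have links of the
same colour. The corresponding move \emph{cuts} off $u_{i+1},\ldots,u_j$ as a
cycle without a source. Both the original cycle and $U_\ell$ lose between 1 and
$\kappa$ ports.

Call layer $\ell$ \emph{charged} if a cycle of $f_\ell$ contains a source and has
at least $n/\kappa$ ports. Such a cycle permits $\lfloor n/(2\kappa^2)\rfloor$
successive cuts. Moves in higher layers may be interspersed, since they affect
neither $f_\ell$ nor the sources of layer $\ell$.

\smallskip\noindent\emph{A long sequence of changes.}
Put $h=\lfloor n/(2\kappa^3m)\rfloor$. We show, by downward induction on $\ell$,
that if layer $\ell$ is charged then some sequence of moves in layers
$\ell,\ldots,k$ includes $h^{k-\ell+1}$ cuts in layer $k$. For $\ell=k$, simply
make $h$ cuts. For $\ell<k$, repeat the following $h$ times.
\begin{enumerate}
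\item Merge in layer $\ell+1$ until it has a cycle with at least $n/\kappa$ ports.
Choose a group $V_g$ that meets this cycle.
\item Cut in layer $\ell$ until $V_g$ is the set of sources of layer $\ell+1$. The
suitable values of $|U_\ell|$ form intervals of $\kappa$ consecutive integers,
recurring with period $\kappa m$. A cut cannot jump over such an interval, so at
most $\kappa m$ cuts are needed.
\item Layer $\ell+1$ is now charged. Apply the induction hypothesis to it.
\end{enumerate}
Altogether we make at most $h\kappa m\leq n/(2\kappa^2)$ cuts in layer $\ell$, so
all of them are possible. This completes the induction.

Start with $f_0$ a single cycle, so that layer 0 is charged. We obtain a sequence
of moves with $h^{k+1}=\Omega(n^{k+1})$ cuts in layer $k$. Each of them changes
$U_k$ and therefore, by (\ref{eq:ports}), the consequences in $L$. For large $n$
this contradicts the bound of $O(n^k)$. \qed
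\end{proof}

Every $\DL(\pi_k)$ is well-behaved, so Theorem~\ref{thm:rounds} applies to it.

\begin{corollary}
The least depth of a well-disciplined logic that expresses $+\pi_k$ is exactly
$k$. The least depth of a well-behaved logic that expresses it is $0$.
\end{corollary}

In particular, $\DL(\pl)$ needs both of its levels of closures for as long as its
inference rules are to be monotonic.

\section{Conclusion}\label{sect:conc}

In the setting of Section~\ref{sect:dl}, the inclusion of the well-disciplined
logics in the well-behaved logics cannot be improved to an equivalence, even up to
consequences and with auxiliary tags. Within the smaller class, the depth of
closures gives a strict hierarchy. In the larger class that hierarchy collapses,
and there is a logic, $\DL(\sigma)$, that lies beyond all of its levels. The gap
comes from requiring monotonicity on all sets of conclusions, where stability
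requires it only on proof sets.

We have not settled the following:
\begin{itemize}
\item whether some monotonic logic with plain conditions has consequences that no
$P$-disciplined logic has
\item whether Theorem~\ref{thm:race} extends to well-founded logics that count
conclusions, which evaluate an unbounded number of closures
\item how large a monotonic logic must be to decide all races up to a given length
\end{itemize}

\end{document}
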